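\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\dn}{\partial_{\mathbf n}}

\begin{document}
\title{Global exact control of a three-dimensional Cahn--Hilliard system for phase separation by the boundary heat flux}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the nonlinear conserved phase field system with quartic potential in a smooth bounded domain of $\R^3$. The only control is the heat flux through a nonempty open part of the boundary. We prove that every state of finite energy can be driven exactly, in any prescribed time, to any uncontrolled trajectory with the same mass. In particular, every stationary solution is stabilized in finite time, within its mass class, by a sampled nonlinear feedback. No geometric or spectral condition is needed, although the linearized system may fail to be stabilizable. The control lies in $L^p$, for any given $p<4/3$, and is smooth except at one instant. If the target is the uniform mixture $\varphi=0$, it can be taken of class $C^M$, for any given $M$.
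\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^3$ be a bounded connected open set whose boundary $\Gamma$ is of class $C^\infty$. Fix a nonempty relatively open set $\Gamma_1\subset\Gamma$ and put $\Gamma_2=\Gamma\setminus\Gamma_1$. We study the system
\begin{equation}\label{sys}
\left\{\begin{array}{l}
(\theta+l\varphi)_t-\Delta\theta=0,\\
\varphi_t-\Delta\mu=0,\\
\mu=-\nu\Delta\varphi+F'(\varphi)-\gamma\theta
\end{array}\right.\qquad\text{in }(0,\infty)\times\Omega,
\end{equation}
with the boundary conditions
\begin{equation}\label{bc}
\dn\varphi=\dn\mu=0\text{ on }\Gamma,\qquad \dn\theta=u\text{ on }\Gamma_1,\qquad\dn\theta=0\text{ on }\Gamma_2,
\end{equation}
and with initial data of finite energy,
\begin{equation}\label{ic}
(\varphi,\theta)(0)=(\varphi_o,\theta_o)\in H^1(\Omega)\times L^2(\Omega).
\end{equation}

This is Caginalp's conserved phase field model. Here $\theta$ is the temperature, $\varphi$ the order parameter and $\mu$ the chemical potential. The constants $\nu,l,\gamma$ are positive, $F(\varphi)=(\varphi^2-1)^2/4$, and the heat flux $u$ is the control. The mean value $m$ of $\varphi$, which we call the mass, is conserved whatever $u$ is. A \emph{trajectory} is a solution of \eqref{sys}--\eqref{ic} with $u=0$. The stationary trajectories $(\varphi_\infty,\theta_\infty)$ describe the equilibrium patterns of the mixture, and they are often unstable.

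Colli, Gilardi and Munteanu \cite{CGM} asked whether the flux $u$ alone can stabilize a prescribed stationary solution. They proposed a proportional feedback for a linear system, in which $F''(\varphi_\infty)$ is replaced by its average, under multiplicity assumptions on the nonpositive eigenvalues. (Equality of the masses is necessary in that setting too.) The nonlinear question cannot be settled in general by linearization. Only one of three boundary conditions is controlled, and the linearized system can have a growing mode on which $u$ has no effect, even if $\Gamma_1=\Gamma$; see Remark~\ref{res}.

Our aim is to prove Theorem~\ref{main} below, which gives the following answer. \emph{For every $T>0$, every datum \eqref{ic} and every trajectory $(\bar\varphi,\bar\theta)$ with the same mass, there is a flux $u$ such that
\[
(\varphi,\theta)(t)=(\bar\varphi,\bar\theta)(t)\qquad\text{for all }t\ge T.
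\]
It can be chosen in $L^p((0,T)\times\Gamma_1)$ for any given $1\le p<4/3$, and of class $C^M$ for any given $M$ if $\bar\varphi\equiv0$. When the initial deviation is small, the control is small and the deviation stays small, deviations being measured in the dual of $H^1(\Omega)^2$.}

Earlier results on nonlinear Cahn--Hilliard models use sources in the equation for the order parameter. This is the case for the local stabilization in \cite{BCGM} and for the stabilization to trajectories in \cite{AFR,EFKR}. It is also the case for the global null controllability of the isothermal equation in \cite{HMT}, where the control first acts on the whole torus. For the nonconserved phase field model, one interior control is treated in \cite{ABDK}. One boundary control is treated in \cite{GS}, in dimension one, locally and under conditions on the parameters. Two known phenomena make the statement above unexpected. Linear parabolic systems with one boundary control can have a positive or infinite minimal control time \cite{ABGT}, and superlinear terms can destroy approximate controllability for equations of Cahn--Hilliard type \cite{DR}.

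Both parts of our proof rely on the cubic term. In Section~\ref{loc} the flux creates thin boundary layers whose linear effect is negligible. Through two normal moments, their cubes act like the two missing boundary controls. The layers are tall and sparse, so that the cube dominates the square while the control stays small in $L^p$. In Section~\ref{glob} we prepare a large oscillating temperature. As it decays, it erases the existing pattern and leaves a prescribed one behind.

Several ideas are borrowed. The recovery of controllability through a cubic term appears in \cite{CGR}; see also \cite{Cor}. The use of large fast controls follows the philosophy of \cite{AS}, as does \cite{HMT}. Oscillating solutions concentrated at a boundary point go back to \cite{KV}, and concentration plays a similar role in convex integration \cite{BV}. Our iteration on shrinking time intervals is modelled on \cite{LR}.

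\section{Design of a local control}\label{loc}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the scalar product of $L^2(\Omega)$ and of its powers. Let $A=-\Delta$ with Neumann conditions, and let $V_s$, $s\in\R$, be the Hilbert scale with norms $\|f\|_s=\|(1+A)^{s/2}f\|$. Thus
\[
V_1=H^1(\Omega),\qquad V_{7/4}\subset C(\overline\Omega),\qquad L^{4/3}(\Omega)\subset V_{-1},\qquad L^1(\Omega)\subset V_{-2}.
\]
For $f$ of zero mean we put $\|f\|_*=\|A^{-1/2}f\|$. We set $\cX=V_{7/4}\times V_0$. The norms $L^p_tV_s$ and $L^p_{t,x}$ refer to the time interval under consideration. In all estimates this interval has length at most one. Controls are extended by zero to $\Gamma_2$.

With $e=\theta+l\varphi$ and $\beta=\gamma l-1$, the problem becomes
\begin{equation}\label{abs}
\varphi_t+A(\nu A\varphi+\varphi^3+\beta\varphi-\gamma e)=0,\qquad e_t+A(e-l\varphi)=u\delta_\Gamma,
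\end{equation}
where $\langle u\delta_\Gamma,f\rangle=\int_\Gamma uf$. For integrable $u$, a \emph{solution} is a pair that is continuous in $V_{-1}^2$, has $\varphi\in L^2_tV_1\cap L^4_{t,x}$ and $e\in L^2_{t,x}$, and satisfies \eqref{abs} tested with the eigenfunctions of $A$.

We recall the standard estimates. For two solutions of equal mass, test the differences of the equations with $A^{-1}(\varphi^1-\varphi^2)$ and $(1+A)^{-1}(e^1-e^2)$. Since the cube is monotone, the difference $z$ of the two solutions satisfies
\begin{equation}\label{lip}
\sup_t\|z\|_{-1}+\|z\|_{L^2_{t,x}}\le C\big(\|z(0)\|_{-1}+\|u^1-u^2\|_{L^2}\big).
\end{equation}
In particular, solutions are unique. For one solution of mass $m$, the test functions $A^{-1}(\varphi-m)$ and $(1+A)^{-1}e$ give
\begin{gather}
\frac d{dt}\|\varphi-m\|_*^2+c\big(\|\varphi\|_1^2+\|\varphi\|_{L^4}^4\big)\le C\big(1+\|e\|_{-1}^2\big),\label{diss}\\
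\sup_t\|(\varphi,e)\|_{-1}^2+\int\!\big(\|\varphi\|_1^2+\|\varphi\|_{L^4}^4+\|e\|^2\big)dt\le C\big(1+\|(\varphi,e)(0)\|_{-1}^2+\|u\|_{L^2}^2\big),\label{apr}
\end{gather}
with constants depending on $m$. For data \eqref{ic} and $u\in L^2$, a solution is obtained by the Galerkin method from the energy balance
\[
\frac d{dt}\int_\Omega\Big(\frac\nu2|\nabla\varphi|^2+F(\varphi)+\frac\gamma{2l}\theta^2\Big)+\|\nabla\mu\|^2+\frac\gamma l\|\nabla\theta\|^2=\frac\gamma l\int_\Gamma u\theta .
\]
Since $\|e^{-\nu tA^2}f\|_{7/4}\le Ct^{-15/16}\|f\|_{-2}$, Duhamel's formula shows that this solution is continuous in $V_1\times V_0$, and in $\cX$ for $t>0$. It is continuous in $\cX$ at $t=0$ if the datum lies in $\cX$.

\begin{lemma}\label{lin}
Let $b\in L^\infty_{t,x}$ and let $z=(r,\eta)$ solve
\begin{equation}\label{lsys}
r_t+A(\nu Ar+br-\gamma\eta+g)=f_1,\qquad\eta_t+A(\eta-lr)=f_2 .
\end{equation}
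Put $|z|_{\rm w}=\|r\|_{-2}+\|\eta\|_{-3}$. With $C$ depending on a bound for $b$, we have
\begin{align}
\sup_t|z|_{\rm w}+\|r\|_{L^2_{t,x}}+\|\eta\|_{L^2_tV_{-2}}&\le C\big(|z(0)|_{\rm w}+\|(f_1,f_2)\|_{L^2_tV_{-4}}+\|g\|_{L^2_tV_{-2}}\big),\label{la}\\
\sup_t\|z\|_\cX&\le C\big(\|z(0)\|_\cX+\|f_1\|_{L^\infty_tV_{-2}}+\|f_2\|_{L^2_tV_{-1}}+\|g\|_{L^\infty_tV_0}\big).\label{lb}
\end{align}
If $f_1=f_2=g=0$, then
\begin{equation}\label{lc}
\|z(t)\|_\cX\le Ct^{-3/2}|z(0)|_{\rm w}.
\end{equation}
\end{lemma}

\begin{proof}
Test \eqref{lsys} with $(1+A)^{-2}r$ and $K(1+A)^{-3}\eta$. Up to a multiple of $|z|_{\rm w}^2$, the dissipation controls $\frac\nu2\|r\|^2+K\|\eta\|_{-2}^2$. The potential and coupling terms are bounded by
\[
C\|r\|\|r\|_{-2}+\gamma\|\eta\|_{-2}\|r\|+Kl\|r\|_{-2}\|\eta\|_{-2}.
\]
For $K$ large, the inequalities of Young and Gronwall give \eqref{la}. Estimate \eqref{lb} follows from Duhamel's formula, where the kernels are bounded by $Ct^{-15/16}$, and from the singular Gronwall lemma. The term $f_2$ is handled by the energy estimate for the heat equation.

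Suppose that the sources vanish. By \eqref{la}, $(\partial_t+A)(t\eta)\in L^2_tV_{-2}$, so $t\eta\in L^2_tV_0$. Then $(\partial_t+\nu A^2)(tr)\in L^2_tV_{-2}$, so $tr\in L^2_tV_2$. All these norms are at most $C|z(0)|_{\rm w}$. Hence the bound \eqref{lc} holds at some time in $(t/2,t)$, and \eqref{lb} carries it to time $t$.
\end{proof}

It follows that the difference $z$ of two trajectories of equal mass, whose initial data are bounded by $K$ in $V_{-1}^2$, satisfies
\begin{equation}\label{smooth}
\|z(t)\|_\cX\le C(K,t)\,\|z(0)\|_{-1},\qquad t>0 .
\end{equation}
Indeed, by \eqref{apr} the energy of each is bounded at some time before $t/4$. Both are therefore bounded in $\cX$ on $[t/2,t]$. There $z$ solves \eqref{lsys} with bounded $b$ and no sources, so \eqref{lip} and \eqref{lc} apply.

Now fix a trajectory $(\bar\varphi,\bar e)$. The deviation $z=(w,v)=(\varphi-\bar\varphi,e-\bar e)$ solves
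\begin{equation}\label{dev}
w_t+A(\nu Aw+bw-\gamma v+\mathcal N(w))=0,\qquad v_t+A(v-lw)=u\delta_\Gamma,
\end{equation}
where $b=3\bar\varphi^2+\beta$ and $\mathcal N(w)=3\bar\varphi w^2+w^3$.

Solutions of sectorial equations with analytic nonlinearity are analytic for $t>0$ \cite[Corollary 3.4.6]{Hen}. We apply this to ${\rm diag}(\nu A^2,A)$ on $V_{-2}\times V_{-15/8}$, for which $\cX$ is the fractional domain of order $15/16$. Thus $(\bar\varphi,\bar e)$ is holomorphic near $(0,\infty)$ with values in $\cX$. Apply elliptic regularity repeatedly to
\[
A\bar\theta=-\bar e_t,\qquad A\bar\mu=-\bar\varphi_t,\qquad\nu A\bar\varphi=\bar\mu+\gamma\bar\theta-F'(\bar\varphi).
\]
We find that $b$ is holomorphic on the same set, with values in every $C^j(\overline\Omega)$.

\subsection{The linearized system}

The adjoint of the linear part of \eqref{dev} is
\begin{equation}\label{adj}
-\psi_t+\nu A^2\psi+bA\psi-lAq=0,\qquad-q_t+Aq-\gamma A\psi=0 .
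\end{equation}
We write $Z=(\psi,q)$ and $y=A\psi$. Solutions of the nonlinear system \eqref{dev} satisfy
\begin{equation}\label{dual}
\frac d{dt}\langle z,Z\rangle=\int_\Gamma uq-\int_\Omega\mathcal N(w)\,y .
\end{equation}

\begin{remark}\label{res}\rm
Let $\Omega$ be a ball and $\bar\varphi=0$. Take radial eigenfunctions $q_1,q_2$ of $A$, equal to $1$ on $\Gamma$, with eigenvalues $0<\lambda_1<\lambda_2$. Let $x(a)$ be the larger root of $(x+a+\beta)(x+1)=\gamma l$. It is positive for $a<1$ and vanishes at $a=1$. System \eqref{adj} has a solution with $q=e^{-\sigma_it}q_i$ and $\psi$ a multiple of $q$, where $\sigma_i=\lambda_ix(\nu\lambda_i)$. Now $\sigma_1<\sigma_2$ at $\nu=0$, while $\sigma_1>\sigma_2$ at $\nu=1/\lambda_2$. Hence $\sigma_1=\sigma_2=\sigma>0$ for some $\nu$. The difference $e^{-\sigma t}Z_0$ of the two solutions then has $q=0$ on $\Gamma$. For the linearized system, $\langle z(t),Z_0\rangle=e^{\sigma t}\langle z(0),Z_0\rangle$ for every control. So this system is not stabilizable, even within the mass class.
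\end{remark}

Three traces, instead of one, do determine the adjoint state, up to a constant in $\psi$. Let $\Gamma_0\subset\Gamma_1$ be a closed square in a chart $x'$ of $\Gamma$. Near $\Gamma_0$ we use the normal coordinates $(x',\rho)$, where $\rho={\rm dist}(x,\Gamma)$. Let $k$ be a large parameter and set
\[
\tau=(\log k)^{-1/4},\qquad P=[\tau,2\tau]\times\Gamma_0 .
\]
Norms on $P$ involve derivatives in $(t,x')$ only. We move the origin of time to a point $t_0$ of a fixed compact interval $J\subset(0,\infty)$. All estimates will be uniform in $t_0$.

\emph{Throughout the paper, $f\lesssim g$ means $f\le k^{o(1)}g$ as $k\to\infty$.} Powers of $\tau$ are absorbed in this notation.

\begin{lemma}\label{obs}
Let $Z$ solve \eqref{adj} on $[0,4\tau]$ and put $D=\|Z(4\tau)\|$. Then $\dn y=0$ for $t<4\tau$ and, for each $j$,
\begin{equation}\label{reg}
\|y\|_{L^1_tV_0}+\|(y,q)\|_{C^j([0,3\tau]\times\overline\Omega)}\lesssim D .
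\end{equation}
If the first component of $z_0\in V_0^2$ has zero mean, then
\begin{equation}\label{obsin}
|\langle z_0,Z(0)\rangle|\lesssim\|z_0\|\big(\|(y,\partial_\rho^2y,q)\|_{C^4(P)}+k^{-1}D\big).
\end{equation}
\end{lemma}

\begin{proof}
Put $t=4\tau-\zeta$ and write \eqref{adj} in integral form along rays, with the semigroups $e^{-\nu\zeta A^2}$ and $e^{-\zeta A}$. Consider functions holomorphic in the sector $|\arg\zeta|<\pi/4$, $|\zeta|<5\tau$, with the norm $\sup|\zeta|^{1/2}(\|\psi\|_2+\|q\|_1)$. The kernels are bounded by $C|\zeta|^{-3/4}$, so the integral operator has norm $O(\tau^{1/4})$. Hence this norm of $Z$, and also $\sup\|Z\|$, are at most $CD$.

The vector $Y=(y,\psi_t,q)$ satisfies
\begin{equation}\label{ell}
\nu Ay=\psi_t+(\gamma l-b)y+lq_t,\qquad A\psi_t=y_t,\qquad Aq=q_t+\gamma y .
\end{equation}
This has the form $AY=C_0Y+C_1Y_t$, with $C_1$ constant and $C_0$ affine in $b$. In particular $Y\in V_2^3$. Alternating Cauchy's estimates and elliptic regularity, we get $\|Y(t)\|_{C^j(\overline\Omega)}\lesssim D$ for complex $t$ within distance $\tau/2$ of $[0,3\tau]$. This proves \eqref{reg}.

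Next we need an elliptic estimate. Enlarge $\Omega$ to a smooth domain $\Omega'$ by pushing outwards a small disc inside $\Gamma_0$, and take an open set $\omega\Subset\Omega'\setminus\overline\Omega$. The Carleman estimate for the Neumann heat equation \cite{FI,FGGP} provides a continuous $a>0$ on $\overline{\Omega'}$ such that
\[
s^3\int_0^1\!\!\int_{\Omega'}e^{-\frac{sa(x)}{t(1-t)}}f^2\le C\int_0^1\!\!\int_{\Omega'}e^{-\frac{sa(x)}{t(1-t)}}|f_t+\Delta f|^2
\]
for large $s$, whenever $\dn f=0$ on $\partial\Omega'$ and $f=0$ in $\omega$. Given a smooth $f\in V_2$, subtract $\chi_1(x')\chi_2(\rho)f(x',0)$, where the cutoffs equal one near the disc and near $0$, respectively. The result has zero Cauchy data on the disc. Extend it by zero and regard it as constant in time. We obtain weights $e^{-Cs}\le\varpi_s(x)\le1$ such that
\begin{equation}\label{carl}
s^3\int_\Omega\varpi_sf^2\le C\int_\Omega\varpi_s|Af|^2+Cs^3\|f\|_{H^2(\Gamma_0)}^2 .
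\end{equation}

Set $n=\lceil2\log k\rceil$, $\lambda=4n/\tau$ and $Y_j=\lambda^{-j}\partial_t^jY(3\tau/2)$. Cauchy's estimates give
\[
\|Y_n\|\lesssim2^{-n}D\le k^{-1}D,\qquad\binom ji\lambda^{-i}|\partial_t^iC_0|\le C(Cn/\lambda)^i\le C2^{-i}\quad(i\le j\le n).
\]
Differentiating \eqref{ell}, we find $\sum_{j<n}|AY_j|^2\le C\lambda^2\sum_{j\le n}|Y_j|^2$ pointwise. Apply \eqref{carl} with $s$ a large multiple of $\lambda^{2/3}$ and sum over $j<n$. Since $s=O((\log k)^{5/6})$, we have $e^{Cs}\lesssim1$, and so
\begin{equation}\label{Y0}
\|Y_0\|\lesssim k^{-1}D+\max_{j<n}\|Y_j\|_{H^2(\Gamma_0)} .
\end{equation}

The Taylor polynomial of $Y$ of degree $n$ at $3\tau/2$ differs from $Y$ by $\lesssim2^{-n}D$ in $H^2(\Gamma_0)$ when $|t-3\tau/2|\le\tau/4$. V.~Markov's coefficient inequality \cite{Nat} states that $|\Pi^{(j)}(0)|\le n^j\max_{[-1,1]}|\Pi|$ for polynomials $\Pi$ of degree at most $n$. By duality it holds for Hilbert-valued polynomials. By the choice of $\lambda$, the last term of \eqref{Y0} is therefore
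\[
\lesssim\sup_{\tau\le t\le2\tau}\|Y(t)\|_{H^2(\Gamma_0)}+k^{-1}D .
\]
On $\Gamma$ we have $\Delta y=\partial_\rho^2y+\Delta_\Gamma y$. So the first equation of \eqref{ell} bounds this supremum by $C\|(y,\partial_\rho^2y,q)\|_{C^4(P)}$.

Finally, let $c$ be the mean of $\psi(3\tau/2)$. The pair $(\psi-c,q)$ also solves \eqref{adj}. Its norm at $3\tau/2$, and hence at $0$, is at most $C\|Y_0\|$. This gives \eqref{obsin}.
\end{proof}

\subsection{Boundary layers and the nonlinear system}

We now produce the traces $y$ and $\partial_\rho^2y$ from the last term of \eqref{dual}. Write $X=(X_0,X_1,X_2,X_3)\in\R^3\times[0,\infty)$, where $X_0$ is time, and let $\Delta_X$ act on $X_1,X_2,X_3$. Let $\mathcal S$ be the class of real Schwartz functions on this half-space whose Fourier transform in $X_1$ vanishes for $|\xi_1|<1/2$. It is stable under derivatives, multiplication by coordinates, and $\partial_{X_1}^{-1}$.

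\begin{lemma}\label{prof}
There is a continuous map $(c_1,c_2)\mapsto W$ from $\R^2$ into a two-dimensional subspace of $\mathcal S$ such that
\[
(\partial_{X_0}-\Delta_X)\Delta_XW=0,\qquad\partial_{X_3}W|_{X_3=0}=0,\qquad\int W^3=c_1,\qquad\frac12\int X_3^2W^3=c_2 .
\]
\end{lemma}

\begin{proof}
For $\omega\in\R$ and $\xi\in\R^2\setminus\{0\}$, put $\lambda=(|\xi|^2+i\omega)^{1/2}$ and
\[
E(\omega,\xi,X_3)=\frac{\lambda e^{-|\xi|X_3}-|\xi|e^{-\lambda X_3}}{\lambda-|\xi|}.
\]
This function is smooth and equals $(1+|\xi|X_3)e^{-|\xi|X_3}$ at $\omega=0$. Take a nonzero Schwartz function $\chi\ge0$ on $\R^3$ with compactly supported Fourier transform. For small $h>0$, define $W_1$ by applying the Fourier multiplier $E$ to
\[
\chi(hX_0,hX_1,hX_2)\,(\cos X_1+\cos2X_1).
\]
Then $W_1\in\mathcal S$ satisfies the equation and the boundary condition. Freezing the multiplier at the four central frequencies, we find
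\[
\lim_{h\to0}h^3\int X_3^jW_1^3=\frac34\int\chi^3\int_0^\infty s^j(1+s)^2(1+2s)e^{-4s}\,ds>0,\qquad j=0,2 .
\]
Fix $h$ small and let $W_2(X)=W_1(25X_0,5X_1,5X_2,5X_3)$. Its two moments are $5^{-5}$ and $5^{-7}$ times those of $W_1$, so the two moment vectors are independent. The $X_1$-frequencies of $W_1$ lie near $\pm1,\pm2$, and those of $W_2$ near $\pm5,\pm10$. Hence $W_1^2W_2$ and $W_1W_2^2$ have zero integral in $X_1$. We take $W=a_1^{1/3}W_1+a_2^{1/3}W_2$, with $(a_1,a_2)$ the appropriate linear function of $(c_1,c_2)$.
\end{proof}

The main step is the following.

\begin{proposition}\label{step}
Let $1\le p<4/3$. There are $c,C,\delta_0>0$ with the following property. Suppose that $t_0\in J$, $0<\delta\le\delta_0$, $\|z(t_0)\|_\cX\le\delta$, and $w(t_0)$ has zero mean. Then there are $t_1\in(t_0,t_0+C|\log\delta|^{-1/4}]$ and $u\in C_c^\infty((t_0,t_1)\times\Gamma_1)$ such that the solution of \eqref{dev} on $[t_0,t_1]$ satisfies
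\begin{gather}
\|z(t_1)\|_\cX\le\delta^{1+c},\label{gain}\\
\|u\|_{L^p}+\sup_t\big(\|w\|_1+\|v\|_{L^{4/3}(\Omega)}\big)+\|v\|_{L^2_{t,x}}\le\delta^c.\label{size}
\end{gather}
If $\bar\varphi\equiv0$ and $M\in\mathbb N$ is given, we can also have $\|u\|_{C^M}\le\delta^c$, with constants depending on $M$.
\end{proposition}

\begin{remark}\rm
For small layers, $3\bar\varphi w^2$ would dominate $w^3$, and its sign cannot be chosen. For this reason our layers have a large amplitude unless $\bar\varphi\equiv0$. A layer of width $1/k$ and amplitude one needs a flux of size $k^3$ on a set of measure $k^{-4}$. This explains the exponent $4/3$.
\end{remark}

\begin{proof}[Proof of Proposition \ref{step}]
Fix $0<\eps\le1/100$ with $3\eps\le4/p-3$. Put $\alpha=k^\eps$, except that for the last assertion we put $\alpha=k^{-2M-4}$. Define $\kappa$, and determine $k$, by
\[
\kappa=\alpha^3k^{-7},\qquad\delta=\kappa k^{-\eps/4}.
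\]
Thus $k$ is a fixed negative power of $\delta$. Define $c$ by $\delta^c=k^{-\eps/5}$. As before we move $t_0$ to $0$, and we take $t_1=5\tau$.

\medskip\noindent\emph{Step 1: a family of controls.}
Place on $P$ a uniform grid with $\lceil k^{\eps/20}\rceil$ points on each side. Its nodes are $(t_j,x_j')$, $1\le j\le N$, with $N\lesssim k^{3\eps/20}$; the index $j$ will always label nodes. Let $L_j$ be the square root of the metric matrix of $\Gamma$ at $x_j'$. Near the $j$-th node set
\[
X=\big(k^2(t-t_j),\ kL_j(x'-x_j'),\ k\rho\big).
\]
Let $\mathbf c=(c_{j,i})\in[-1,1]^{3N}$, and let $W^j$ be the profile of Lemma~\ref{prof} with moments $(c_{j,1},c_{j,2})$. With $\zeta$ a product of one-dimensional cutoffs equal to one near $0$, put
\[
w_j=\alpha\,\zeta(X/\sqrt k)\,W^j(X),\qquad\hat w=\sum_jw_j,\qquad\hat v=-\frac\nu\gamma\Delta\hat w .
\]
The $w_j$ have disjoint supports and $\dn w_j=0$. Let $\pi_j\ge0$ be a smooth bump of integral one on $\R\times\Gamma$, centred at the node, on the scales $k^{-2}$ in time and $k^{-1}$ in space. Our control is
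\begin{equation}\label{ctrl}
u=\dn\hat v+u^0,\qquad u^0=-\kappa\sum_jc_{j,3}\pi_j .
\end{equation}
It is smooth and supported in $(\tau/2,5\tau/2)\times\Gamma_1$. All the estimates below are uniform in $\mathbf c$.

A \emph{layer of order $i$} at the $j$-th node is a finite sum of terms
\[
\alpha k^ia(x)\zeta(X/\sqrt k)U(X),
\]
with $a$ bounded in $C^\infty$ and $U$ bounded in $\mathcal S$, plus a remainder that is $O(k^{-\infty})$ in $C^\infty$. Derivatives falling on $\zeta$ contribute only to the remainder. Write $U=\partial_{X_1}^s(\partial_{X_1}^{-s}U)$ and integrate by parts in this tangential direction. We find that a layer $f$ of order $i$ satisfies
\begin{equation}\label{neg}
\|f\|_{L^\infty_tV_{-s}}\lesssim\alpha k^{i-s-3/2},\qquad\|f\|_{L^2_tV_{-s}}\lesssim\alpha k^{i-s-5/2},\qquad s=0,1,2,\dots
\end{equation}

The functions $\partial_tw_j$ and $\Delta w_j$ have order $2$. The function $(\partial_t-\Delta)\Delta w_j$ has order $3$. Indeed, its part of order $4$ vanishes by Lemma~\ref{prof} when the coefficients are frozen at the node. A coefficient differs from its frozen value by $k^{-1}\sum_{i=1}^3X_ia_i(x)$, with smooth $a_i$.

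\medskip\noindent\emph{Step 2: the solution is close to the layers.}
Write $z=(\hat w+r,\hat v+\eta)$. Then $(r,\eta)$ solves \eqref{lsys} with datum $z(0)$ and
\[
f_1=-\hat w_t,\qquad f_2=u^0\delta_\Gamma-(\partial_t-\Delta)\hat v-l\Delta\hat w,\qquad g=b\hat w+\mathcal N(\hat w+r).
\]
By \eqref{neg} and the bound $\|u^0\|_{L^2}\lesssim N\kappa k^2$,
\[
\|f_1\|_{L^\infty_tV_{-2}}+\|f_2\|_{L^2_tV_{-1}}\lesssim N\alpha k^{-1/2},\qquad\|(f_1,f_2)\|_{L^2_tV_{-4}}\lesssim N\alpha k^{-7/2}.
\]
As long as $|r|\le\alpha k^{-1/4}$, we have $|g|\le Ck^{2\eps}|\hat w|+Cr^2$. Using $L^1(\Omega)\subset V_{-2}$, we get
\begin{align*}
\|g\|_{L^\infty_tV_0}&\lesssim N\alpha k^{2\eps-3/2}+k^{\eps-1/4}\|r\|_{L^\infty_tV_0},\\
\|g\|_{L^2_tV_{-2}}&\lesssim N\alpha k^{2\eps-4}+k^{\eps-1/4}\|r\|_{L^2_{t,x}}.
\end{align*}
The terms containing $r$ are absorbed in \eqref{la} and \eqref{lb}. Hence
\begin{equation}\label{rem}
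\sup_t\|(r,\eta)\|_\cX\lesssim N\alpha k^{-1/2},\qquad\sup_t|(r,\eta)|_{\rm w}+\|r\|_{L^2_{t,x}}\lesssim N\alpha k^{-7/2}.
\end{equation}
The first bound improves the assumption on $|r|$. By continuity, \eqref{rem} holds on all of $[0,5\tau]$.

Scaling gives
\[
\|u\|_{L^p}\lesssim N\alpha k^{3-4/p},\qquad\|u\|_{C^M}\lesssim\alpha k^{3+2M},
\]
\[
\sup_t\big(\|\hat w\|_1+\|\hat v\|_{L^{4/3}(\Omega)}\big)+\|\hat v\|_{L^2_{t,x}}\lesssim N\alpha k^{-1/4}.
\]
With \eqref{rem}, this proves \eqref{size} and the $C^M$ bound, for every $\mathbf c$.

For $t\ge5\tau/2$, the pair $z=(r,\eta)$ solves \eqref{lsys} with no sources and with the bounded potential $b+3\bar\varphi w+w^2$. So \eqref{lc} gives
\begin{equation}\label{late}
\|r\|_{L^\infty((3\tau,4\tau)\times\Omega)}\lesssim N\alpha k^{-7/2},\qquad\|z(5\tau)\|_\cX\lesssim\|z(4\tau)\| .
\end{equation}

\medskip\noindent\emph{Step 3: the choice of $\mathbf c$.}
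Let $Z$ solve \eqref{adj} with $Z(4\tau)=z(4\tau)$, and let $D=\|z(4\tau)\|$. Put
\[
O=(k^2y,\ \partial_\rho^2y,\ q)|_P,
\]
and let $\mathbf O(\mathbf c)=(O_{j,i})\in\R^{3N}$ collect the values of $O$ at the nodes. This vector depends continuously on $\mathbf c$, by \eqref{lip}, \eqref{smooth} and \eqref{reg}. Apply Brouwer's theorem to the projection of $\mathbf c+\mathbf O(\mathbf c)$ onto the cube. At a fixed point, $c_{j,i}$ is the sign of $O_{j,i}$ whenever $O_{j,i}\ne0$. Thus
\begin{equation}\label{sign}
\mathbf c\cdot\mathbf O=\sum_{j,i}|O_{j,i}|=:S .
\end{equation}
We fix this $\mathbf c$.

On a cube with a grid of mesh $h$, Lagrange interpolation on blocks of $s^3$ nodes gives
\[
\|f\|_{C^4}\le C_s\big(h^{-4}\max_{\rm nodes}|f|+h^{s-4}\|f\|_{C^s}\big).
\]
Rescale $P$ to a cube, use \eqref{reg}, and take $s\ge4+60/\eps$. We get
\begin{equation}\label{samp}
\cO:=\|O\|_{C^4(P)}\lesssim k^{\eps/5}S+k^{-1}D .
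\end{equation}

\medskip\noindent\emph{Step 4: duality.}
Integrating \eqref{dual} over $(0,4\tau)$ gives
\begin{equation}\label{D2}
D^2=\langle z(0),Z(0)\rangle+\iint uq-\iint\mathcal N(w)\,y .
\end{equation}
By \eqref{obsin}, the first term is $\lesssim\delta(\cO+k^{-1}D)$ in absolute value. Tangential integration by parts and \eqref{reg} give $\iint q\,\dn\hat v=O(k^{-\infty})D$. Therefore
\[
\Big|\iint uq+\kappa\sum_jc_{j,3}O_{j,3}\Big|\lesssim\kappa Nk^{-1}D .
\]

Since $\partial_\rho y=0$ on $\Gamma$, the only term containing $\rho$ in the second-order Taylor polynomial of $y$ at a node is $\frac12\rho^2\partial_\rho^2y$. The tangential derivatives at the node are bounded by $k^{-2}\cO$. So, on the support of $w_j$,
\begin{equation}\label{tay}
\big|k^2y-O_{j,1}-\tfrac12X_3^2O_{j,2}\big|\lesssim k^{-1}(1+|X|)^3(\cO+D).
\end{equation}
Moreover $dx\,dt=k^{-5}(1+O(|X|/k))\,dX$. Lemma~\ref{prof} now gives
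\[
\Big|\iint\hat w^3y-\kappa\sum_j(c_{j,1}O_{j,1}+c_{j,2}O_{j,2})\Big|\lesssim\kappa Nk^{-1}(\cO+D).
\]

For both choices of $\alpha$,
\[
|\mathcal N(w)-\hat w^3|\le C(\|\bar\varphi\|_{L^\infty}+\|r\|_{L^\infty})(\hat w^2+r^2)\le C\alpha k^{-\eps}(\hat w^2+r^2).
\]
By \eqref{tay}, $\iint\hat w^2|y|\lesssim N\alpha^2k^{-7}(\cO+D)$. Using \eqref{reg}, with \eqref{rem} before time $3\tau$ and \eqref{late} after it, we also have $\iint r^2|y|\lesssim N^2\alpha^2k^{-7}D$. Hence
\[
\iint|\mathcal N(w)-\hat w^3|\,|y|\lesssim\kappa k^{-\eps}(N\cO+N^2D).
\]

Insert these estimates in \eqref{D2}, and use \eqref{sign} and \eqref{samp}. We obtain
\[
D^2+\kappa S\lesssim\kappa k^{-\eps/20}S+\kappa k^{-\eps/2}D .
\]
For large $k$ the term in $S$ is absorbed. Thus $D\lesssim\kappa k^{-\eps/2}=\delta k^{-\eps/4}$, and \eqref{late} gives \eqref{gain}.
\end{proof}

Iteration yields local exact controllability.

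\begin{theorem}\label{local}
Let $(\bar\varphi,\bar e)$ be a trajectory, $t_0>0$ and $1\le p<4/3$. There are $c,C,\delta_0>0$ such that the following holds. If $\|z(t_0)\|_\cX\le\delta\le\delta_0$ and $w(t_0)$ has zero mean, then some control gives $z(t)=0$ for $t\ge T_*$, where $T_*\le t_0+C|\log\delta|^{-1/4}$. The control is smooth for $t<T_*$ and vanishes near $t_0$ and after $T_*$. The deviation $z$ is continuous in $V_1\times L^{4/3}(\Omega)$, and the left-hand side of \eqref{size} is at most $C\delta^c$. If $\bar\varphi\equiv0$ and $M$ is given, we can also have $u\in C^M$ and $\|u\|_{C^M}\le C\delta^c$.
\end{theorem}

\begin{proof}
Take $J=[t_0,t_0+1]$ and apply Proposition~\ref{step} successively with the bounds $\delta^{(1+c)^n}$, $n\ge0$. The durations are dominated by a geometric series with sum $C|\log\delta|^{-1/4}<1$. Let $T_*$ be the limit of the end times. The bounds \eqref{size}, and the $C^M$ bounds when they apply, sum to at most $C\delta^c$. In particular $z(t)\to0$ in $V_1\times L^{4/3}(\Omega)$ as $t\uparrow T_*$. Extending $z$ and $u$ by zero gives a solution in the class defined after \eqref{abs}.
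\end{proof}

\section{Design of a global control}\label{glob}

It remains to bring an arbitrary state close to the target. We shall use the operator
\[
\cK\varphi(t)=l\int_0^tAe^{-(t-t')A}\varphi(t')\,dt',
\]
which gives the contribution of $\varphi$ to $e$. Expansion in eigenfunctions shows that
\begin{equation}\label{K}
\|\cK\varphi\|_{L^2_{t,x}}+\sup_t\|\cK\varphi\|_{-1}\le C\|\varphi\|_{L^2_{t,x}} .
\end{equation}

\subsection{Control of the low thermal modes}

Let $\Pi_\Lambda$ be the spectral projector of $A$ onto $[0,\Lambda]$.

\begin{lemma}\label{low}
Fix a datum \eqref{ic} and $T\in(0,1]$. Let $\Lambda\ge1$, and let $E=\Pi_\Lambda E$ satisfy $\|E\|_{-1}\le\Lambda$. There is $u\in L^2((0,T)\times\Gamma_1)$ such that
\[
\Pi_\Lambda e(T)=E,\qquad\|(1-\Pi_\Lambda)e(T)\|_{-1}\le C,\qquad\|\varphi(T)\|_{-1}^2\le C\Lambda .
\]
The constant is independent of $\Lambda$ and $E$, and is locally uniform in $T$.
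\end{lemma}

\begin{proof}
Put $T_0=T/10$. The Neumann heat equation is null controllable in time $T_0$ by an $L^2$ flux on $\Gamma_1$, which depends linearly and boundedly on the datum in $L^2(\Omega)$. This follows from interior null controllability in $\Omega'$ \cite{FI,FGGP}, after a short free evolution that regularizes the datum. Apply it to the datum $-e^{T_0A}\xi$, where $\xi=\Pi_\Lambda\xi$. We get a flux $u_\xi$ that steers the heat equation from $0$ to $\xi$ at time $T_0$, with $\|u_\xi\|_{L^2}\le Ce^{\Lambda T_0}\|\xi\|$. Use this flux, extended by zero, in \eqref{abs}. Then
\begin{equation}\label{rep}
e(t)=e^{-(t-T_0)A}\xi+e^{-tA}e(0)+\cK\varphi(t),\qquad t\ge T_0 .
\end{equation}
By \eqref{lip}, \eqref{apr} and \eqref{K}, the map $\xi\mapsto\Pi_\Lambda\cK\varphi(T)$ is continuous and is $O(1+\|\xi\|^{1/2})$. Brouwer's theorem therefore gives $\xi$ with $\Pi_\Lambda e(T)=E$.

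To estimate this solution, put
\[
I=\Lambda\int_0^Te^{-3\Lambda(T-t)}\|\varphi\|^4dt,\qquad G=\Lambda+I^{1/4}.
\]
For $t\ge T_0$, solve the equation for $\Pi_\Lambda e$ backwards from $T$. H\"older's inequality gives
\[
\|\Pi_\Lambda e(t)\|_{-1}\le e^{\Lambda(T-t)}\Big(\|E\|_{-1}+l\Lambda\int_t^Te^{-\Lambda(T-t')}\|\varphi\|\,dt'\Big)\le Ce^{\Lambda(T-t)}G .
\]
For the high modes, use \eqref{rep} and the Cauchy--Schwarz inequality, first on each mode and then in time. For $t\ge T_0$ we get
\begin{equation}\label{high}
\|(1-\Pi_\Lambda)e(t)\|_{-1}^2\le C+C\int_0^te^{-\frac74\Lambda(t-t')}\|\varphi\|^2dt'\le C+Ce^{\frac32\Lambda(T-t)}\frac{I^{1/2}}\Lambda .
\end{equation}
Also $\|\Pi_\Lambda\cK\varphi(T_0)\|_{-1}\le l\Lambda\int_0^T\|\varphi\|\le Ce^{3\Lambda T/4}I^{1/4}$. Hence \eqref{rep} at $t=T_0$ gives $\|\xi\|_{-1}\le Ce^{9\Lambda T/10}G$. By \eqref{apr}, it follows that $\|e(t)\|_{-1}\le C\Lambda^{1/2}e^{\Lambda T}G$ for $t\le T_0$. Together these bounds give
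\[
\Lambda\int_0^Te^{-3\Lambda(T-t)}\|e\|_{-1}^2\,dt\le CG^2 .
\]
Now multiply \eqref{diss} by $\Lambda e^{-3\Lambda(T-t)}$ and integrate. The derivative of the weight produces a term $3\Lambda\|\varphi-m\|_*^2$, which is bounded by a small multiple of $\|\varphi\|^4$ plus $C\Lambda^2$. We find
\[
\Lambda\|\varphi(T)-m\|_*^2+I\le C(\Lambda^2+I^{1/2}).
\]
Thus $I\le C\Lambda^2$. The last inequality and \eqref{high} give the assertion.
\end{proof}

\subsection{An oscillating approximate solution}

Put $T_k=k^{-3/2}$ and $R_0=\exp\sqrt{\log k}$. Every fixed power of $R_0$ is $\lesssim1$.

\begin{lemma}\label{wkb}
Let $\varphi_1$ be a finite combination of eigenfunctions of $A$, with mean $m$. For large $k$ there are smooth functions $\varphi^a,\Theta,\varrho$ on $[0,T_k]\times\overline\Omega$ with the following properties. The function $\varphi^a$ has mean $m$ and satisfies $\dn\varphi^a=0$, the function $\Theta$ vanishes near $\Gamma$, and
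\begin{gather}
\varphi^a_t+A\big(\nu A\varphi^a+(\varphi^a)^3-\gamma\Theta+\varrho\big)=0,\quad\|\varrho\|_{L^{4/3}_{t,x}}\lesssim k^{-1/40},\quad|\Theta_t-\Delta\Theta|\lesssim k^{-1},\label{wa}\\
|\varphi^a-\varphi_1|\lesssim ke^{-k^2t/2},\qquad\|\varphi^a(0)\|_{-1}\lesssim1,\qquad\|\Theta(t)\|_j\lesssim k^{3+j}e^{-k^2t/2}\label{wb}
\end{gather}
for each integer $j\ge-1$. Moreover, for $0\le t\le k^{-2}$ and $f\in V_1$,
\begin{equation}\label{coer}
k^2R_0^{1/6}\|f\|_{-1}^2\le C\int_\Omega\big(|\nabla f|^2+(\varphi^a)^2f^2\big).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: periodic profiles.} By strict convexity, the equation
\[
-\nu\Psi''+\Psi^3=R\cos\sigma
\]
has a unique $2\pi$-periodic solution $\Psi=\Psi_R$. It is even and antiperiodic, that is, $\Psi(\sigma+\pi)=-\Psi(\sigma)$. Let $L_R=-\nu\partial_\sigma^2+3\Psi_R^2$. Its quadratic form is coercive on functions of zero mean, uniformly in $R$. So there are unique $U_R,\tilde U_R$ of zero mean, and constants $D_R,B_R$, such that
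\begin{equation}\label{cell}
L_R(1+U_R)=D_R,\qquad L_R\tilde U_R-R^4\cos2\sigma=B_R .
\end{equation}
All these objects vanish at $R=0$. The implicit function theorem, applied to antiperiodic functions, shows that they are smooth in $R$. Differentiating the equations and using coercivity, we see that they and their derivatives grow at most polynomially in $R$.

We claim that $D_R>0$ and $B_R>0$ for $R>0$. Put $H=1+U_R$, and denote the mean in $\sigma$ by $[\,\cdot\,]$. Testing \eqref{cell} with $H$ gives
\[
D_R=[HL_RH]>0,\qquad B_R=-R^4[H\cos2\sigma].
\]
The maximum principle gives $H>0$. Applied to $L_R\Psi'=-R\sin\sigma$, it gives $\Psi'<0$ on $(0,\pi)$. Since $\Psi(\pi/2)=0$, we have $\Psi>0$ on $(0,\pi/2)$. On this interval $L_RH'=-6\Psi\Psi'H>0$. As $H$ is even and $\pi$-periodic, $H'$ vanishes at the endpoints. Hence $H'>0$ there, and
\[
\int_0^{\pi/2}H\cos2\sigma\,d\sigma=-\frac12\int_0^{\pi/2}H'\sin2\sigma\,d\sigma<0 .
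\]
This proves the claim.

\medskip\noindent\emph{Step 2: the slow part.} From now on $s=k^2t$ and $R=R_0e^{-s}$. Let $g(x)$ lie in the span of the nonconstant eigenfunctions occurring in $\varphi_1$, and solve
\begin{equation}\label{slow}
n_s+A(D_Rn+B_Rg)=0,\qquad n|_{s=0}=m .
\end{equation}
Then $n|_{s=\infty}=m-\mathfrak m(A)g$, where
\[
\mathfrak m(\lambda)=\lambda\int_0^{R_0}B_R\exp\Big(-\lambda\int_0^RD_{R'}\frac{dR'}{R'}\Big)\frac{dR}R .
\]
For $\lambda>0$ this number is positive and increases with $R_0$. So we can choose $g$, bounded uniformly in $k$, with $n|_{s=\infty}=\varphi_1$. Then $n-\varphi_1$ and its derivatives in $(s,x)$ are $\lesssim e^{-s}$.

\medskip\noindent\emph{Step 3: the oscillating part.} Let $\ell=k^{-7/10}$. Choose a cutoff $\chi$ with $\chi=0$ for $\rho\le\ell$, $\chi=1$ for $\rho\ge2\ell$, and $|\nabla^i\chi|\le C_i\ell^{-i}$. We call $\{\rho>2\ell\}$ the bulk. A \emph{symbol of order $j$} is a function $f(s,x,\sigma)$, periodic with zero mean in $\sigma$ and supported in ${\rm supp}\,\chi$, such that
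\[
|\partial_s^{i_1}\partial_\sigma^{i_2}\nabla_x^if|\lesssim(k\ell)^{-j}\ell^{-i}e^{-s/2}\qquad\text{for all }i_1,i_2,i.
\]
Symbols will be evaluated at $\sigma=kx_1$. The Laplacian then acts as $k^2(\partial_\sigma^2+\cD)$, where
\[
\cD=2k^{-1}\partial_\sigma\partial_{x_1}+k^{-2}\Delta_x
\]
raises the order by one. An evaluated symbol of order $0$ has norm $\lesssim k^je^{-s/2}$ in $V_j$ for every integer $j$, and its spatial mean is $O(k^{-\infty})e^{-s/2}$. For negative $j$ and for the mean, integrate by parts repeatedly in $x_1$. Each integration either gains $(k\ell)^{-1}=k^{-3/10}$, or gains $k^{-1}$ and puts a derivative on the test function.

Define
\[
\Theta_1=\sum_{j<20}\frac{(s\cD)^j}{j!}(\chi R\cos\sigma),\qquad\Theta_2=\sum_{j<20}\frac{(s\cD)^j}{j!}(\chi gR^4\cos2\sigma),
\]
and $\gamma\Theta=k^3\Theta_1+k^2\Theta_2$. The symbols $(\partial_s-\partial_\sigma^2-\cD)\Theta_i$ have order $20$, and $k^5(k\ell)^{-20}=k^{-1}$. This proves the assertions on $\Theta$. In the bulk, $\Theta_1=R\cos\sigma$ and $|\Theta_2-gR^4\cos2\sigma|\lesssim k^{-1}e^{-s/2}$.

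For $\Phi=\Psi_{\chi R}$, the residual
\[
-\nu(\partial_\sigma^2+\cD)\Phi+\Phi^3-\Theta_1
\]
is antiperiodic, has order $1$ and vanishes in the bulk. Subtract from $\Phi$ the image of the residual under $L_{\chi R}^{-1}$, the inverse being taken on antiperiodic functions. This raises the order of the residual by one and changes nothing in the bulk. After three such corrections the residual has order $4$, so it is $\lesssim k^{-1}e^{-s/2}$. With this $\Phi$, put
\[
\varphi^a=n+\varphi^{\rm osc},\qquad\varphi^{\rm osc}=k\Phi+\chi(nU_R+g\tilde U_R)-c(t),
\]
where $c(t)=O(k^{-\infty})e^{-s/2}$ makes the mean of $\varphi^{\rm osc}$ vanish. Then \eqref{wb} holds. Set
\[
\varrho_1=\nu A\varphi^a+(\varphi^a)^3-\gamma\Theta-k^2(D_Rn+B_Rg).
\]
Everywhere we have $|\varrho_1|\lesssim1+k^2e^{-s/2}$. In the bulk, the terms of size $k^2$ cancel by \eqref{cell}, so $|\varrho_1|\lesssim1+ke^{-s/2}$ there. By \eqref{slow}, the equation in \eqref{wa} holds with $\varrho=-\varrho_1-A^{-1}\varphi^{\rm osc}_t$. Also $\|A^{-1}\varphi^{\rm osc}_t\|\lesssim ke^{-s/2}$. Consequently
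\[
\iint|\varrho|^{4/3}\lesssim T_k+k^{4/3-2}+\ell k^{8/3-2}\lesssim k^{-1/30},
\]
which completes the proof of \eqref{wa}.

\medskip\noindent\emph{Step 4: coercivity.} Let $R$ be large. Testing the equation for $\Psi$ with $\Psi$ and with $-\Psi''$ gives $\|\Psi\|_{L^2}\le CR^{1/3}$ and $\|\Psi''\|_{L^2}\le CR^{2/3}$. So $\|\Psi^3-R\cos\sigma\|_{L^2}\le CR^{2/3}$. By Chebyshev's inequality, $|\Psi|^3\ge R^{5/6}$ outside a subset of measure $CR^{-1/6}$ of each period. Since $H^1\subset L^\infty$ in one dimension, on every interval of length $2\pi$ we get
\[
R^{1/6}\int f^2\,d\sigma\le C\int(f_\sigma^2+\Psi^2f^2)\,d\sigma .
\]
Cover $\Omega_\ell=\{\rho>3\ell\}$ by disjoint segments of length $2\pi/k$, parallel to the $x_1$-axis and contained in the bulk. On them $|\varphi^a-k\Psi_R|\lesssim1$. For $s\le1$ it follows that
\[
k^2R_0^{1/6}\|f\|_{L^2(\Omega_\ell)}^2\le C\int_\Omega\big(|\nabla f|^2+(\varphi^a)^2f^2\big)+k^{o(1)}\|f\|^2 .
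\]
Integration along normals gives
\[
\|f\|_{L^2(\Omega\setminus\Omega_\ell)}^2\le C\ell^2\|\nabla f\|^2+C\|f\|_{L^2(\Omega_\ell)}^2,\qquad\|f\|_{L^2(\Omega\setminus\Omega_\ell)}^2\le C\ell\|f\|_1^2 .
\]
The first of these lets us absorb the term $k^{o(1)}\|f\|^2$. The second, applied to test functions and combined with the first, gives
\[
\|f\|_{-1}^2\le C\ell^3\|\nabla f\|^2+C\|f\|_{L^2(\Omega_\ell)}^2 .
\]
Since $\ell^3=k^{-21/10}$, we obtain \eqref{coer}.
\end{proof}

\subsection{Global controllability and stabilization}

\begin{proposition}\label{approx}
Let $T>0$ and fix a datum \eqref{ic} of mass $m$. The states $(\varphi,e)(T)$ reached with $u\in C_c^\infty((0,T)\times\Gamma_1)$ are dense among the elements of $V_{-1}^2$ of mass $m$.
\end{proposition}

\begin{proof}
We may assume $T\le1$, by waiting first. By \eqref{lip} and density, we may use $L^2$ controls. It suffices to approach a pair $(\varphi_1,e_1)$ of finite combinations of eigenfunctions, with $\varphi_1$ of mean $m$.

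Take $\varphi^a,\Theta$ from Lemma~\ref{wkb}. Apply Lemma~\ref{low} at time $T-T_k$, with
\[
\Lambda=k^{5/2},\qquad E=e_1+\Pi_\Lambda\Theta(0).
\]
This is allowed because $\|E\|_{-1}\lesssim k^2$. Then set $u=0$, and shift the remaining interval to $[0,T_k]$.

By \eqref{wb}, $\|(1-\Pi_\Lambda)\Theta(0)\|=O(k^{-\infty})$. Thus $e(0)-e_1-\Theta(0)$ is bounded in $V_{-1}$ and contains only modes above $\Lambda$. Since $\Lambda T_k=k$, Duhamel's formula and \eqref{wa} give
\begin{equation}\label{edec}
e=\Theta+e^{-tA}e_1+\cK\varphi+\eta,\qquad\|\eta\|_{L^2_{t,x}}\le C,\qquad\|\eta(T_k)\|_{-1}\to0 .
\end{equation}

The function $w=\varphi-\varphi^a$ has zero mean, and $\|w(0)\|_*^2\le C\Lambda$. It solves
\[
w_t+A\big(\nu Aw+\varphi^3-(\varphi^a)^3-f\big)=0,\qquad f=\varrho-\beta\varphi+\gamma(e-\Theta).
\]
Test with $A^{-1}w$, and use $((a+w)^3-a^3)w\ge c(a^2w^2+w^4)$. We get
\begin{equation}\label{en}
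\frac d{dt}\|w\|_*^2+c\int_\Omega\big(|\nabla w|^2+(\varphi^a)^2w^2+w^4\big)\le C\int_\Omega|f|^{4/3}.
\end{equation}
By \eqref{wb}, $\|\varphi^a\|_{L^2_{t,x}}\lesssim1$. So \eqref{K}, \eqref{edec} and H\"older's inequality give
\[
\|f\|_{L^{4/3}_{t,x}}\le\|\varrho\|_{L^{4/3}_{t,x}}+CT_k^{1/4}\big(1+\|\varphi\|_{L^2_{t,x}}\big)\le o(1)+Ck^{-3/4}\|w\|_{L^4_{t,x}} .
\]
Integrating \eqref{en}, we first obtain $\|w\|_{L^4_{t,x}}\le C\Lambda^{1/4}=Ck^{5/8}$. It follows that $\|f\|_{L^{4/3}_{t,x}}\to0$.

Next, \eqref{en} and \eqref{coer} give
\[
\|w(k^{-2})\|_*^2\le Ck^{5/2}\exp(-cR_0^{1/6})+o(1)\to0 .
\]
Integrating \eqref{en} from $k^{-2}$ onwards, we conclude that
\[
\|w(T_k)\|_*+\|w\|_{L^4((k^{-2},T_k)\times\Omega)}\to0 .
\]
Hence $\varphi(T_k)\to\varphi_1$ in $V_{-1}$.

The two $L^4$ bounds on $w$, together with \eqref{wb}, give $\|\varphi\|_{L^1_tV_0}\lesssim k^{-7/8}$ and $\|\varphi\|_{L^2((T_k/2,T_k)\times\Omega)}\to0$. Splitting the integral defining $\cK$ at $T_k/2$, we find
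\[
\|\cK\varphi(T_k)\|_{-1}\le CT_k^{-1/2}\|\varphi\|_{L^1_tV_0}+C\|\varphi\|_{L^2((T_k/2,T_k)\times\Omega)}\to0 .
\]
By \eqref{edec} and \eqref{wb}, $e(T_k)\to e_1$ in $V_{-1}$.
\end{proof}

We return to the original variables and state the main result.

\begin{theorem}\label{main}
Let $\Omega\subset\R^3$ be a smooth bounded connected open set, let $\Gamma_1\subset\Gamma$ be nonempty and relatively open, and let $\nu,l,\gamma>0$. Let $(\bar\varphi,\bar\theta)$ be a trajectory, $T>0$ and $1\le p<4/3$. Let $(\varphi_o,\theta_o)\in H^1(\Omega)\times L^2(\Omega)$ satisfy $\int_\Omega\varphi_o=\int_\Omega\bar\varphi(0)$. Then there is $u\in L^p((0,T)\times\Gamma_1)$, extended by zero after $T$, with the following properties.
\begin{enumerate}
\item[(i)] Problem \eqref{sys}--\eqref{ic} has a unique solution. It is continuous in $H^1(\Omega)\times L^{4/3}(\Omega)$, and $(\varphi,\theta)(t)=(\bar\varphi,\bar\theta)(t)$ for all $t\ge T$. The control is smooth except possibly at one instant.
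\item[(ii)] There are $c,C,\delta_0>0$, independent of $(\varphi_o,\theta_o)$, such that
\[
\|u\|_{L^p}+\sup_{t\ge0}\|(\varphi-\bar\varphi,\theta-\bar\theta)(t)\|_{-1}\le C\delta^c
\]
whenever $\delta:=\|(\varphi_o-\bar\varphi(0),\theta_o-\bar\theta(0))\|_{-1}\le\delta_0$.
\item[(iii)] If $\bar\varphi\equiv0$ and $M\in\mathbb N$ is given, then $u$ can be chosen in $C^M([0,T]\times\Gamma)$, and {\rm(ii)} holds with the $C^M$ norm of $u$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $T\le1$. If $\delta$ is small, take $u=0$ on $[0,T/2]$. By \eqref{lip} and \eqref{smooth}, the deviation is $O(\delta)$ in $V_{-1}^2$ on this interval, and $O(\delta)$ in $\cX$ at time $T/2$. Theorem~\ref{local} with $t_0=T/2$ then gives all the assertions. If $\delta=0$ we take $u=0$ throughout.

For general data, Proposition~\ref{approx} makes the deviation at time $T/4$ as small as we wish in $V_{-1}^2$, with a smooth compactly supported control. Take $u=0$ on $[T/4,T/2]$, and conclude by \eqref{smooth} and Theorem~\ref{local} as before. Uniqueness follows from \eqref{lip}.
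\end{proof}

\begin{corollary}
Let $(\varphi_\infty,\theta_\infty)$ be any stationary solution, and let $T>0$. There is a map $\mathcal U$, from the finite-energy states with the mass of $\varphi_\infty$ to $L^1((0,T)\times\Gamma_1)$, with the following property. Under the sampled feedback
\[
u(t)=\mathcal U\big(\varphi(nT),\theta(nT)\big)(t-nT),\qquad nT\le t<(n+1)T,\quad n=0,1,\dots,
\]
every such state reaches $(\varphi_\infty,\theta_\infty)$ by time $T$ and stays there. Within this class of states, the stationary solution is Lyapunov stable in the norm of $V_{-1}^2$.
\end{corollary}

\begin{proof}
Let $\mathcal U$ select a control given by Theorem~\ref{main} with $p=1$. By (ii), it vanishes at $(\varphi_\infty,\theta_\infty)$. The assertions are then (i) and (ii).
\end{proof}

\section{Conclusions}

For the three-dimensional system with quartic potential, conservation of mass is the only obstruction to reaching a trajectory by an integrable heat flux on an open part of the boundary. In particular, the stabilization problem of \cite{CGM} has a solution for the nonlinear system, for every stationary state and for all values of the parameters. This includes cases in which the linearization is not stabilizable.

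The result has limitations. The feedback is sampled and comes from fixed point arguments; it is not explicit, and we have not shown that it is continuous. Except in case (iii) of Theorem~\ref{main}, the construction does not keep the temperature bounded in $L^2(\Omega)$ as the arrival time approaches. We do not know whether square integrable fluxes suffice for every target. Finally, the order parameter takes large values along the way, so the method does not apply as it stands to the logarithmic potential.

\end{document}
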